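# One Iteration per Sampling Instant Suffices for Order-Optimal Predictive Control of Convex Controllable Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We analyze the closed loop of a hierarchical predictive controller that communicates once per sampling instant. A central entity broadcasts a price vector, and each subsystem takes one projected gradient step from its previous plan. The subsystems have known, convex, bounded, possibly time-varying constraints and are uniformly controllable in finite time. The cost is a smooth convex function of their average action. With exact forecasts over a horizon $N$, the long-run average cost exceeds the clairvoyant optimum by $O(1/N)$, for all data and any number of subsystems. No strong convexity, dissipativity or terminal condition is assumed. If the first $H$ forecast entries have root-mean-square error at most $\sigma$, the bound is $O(1/H+\sigma)$, without knowledge of $H$ or $\sigma$. Already for residential batteries, no controller with horizon $N$ improves on the worst-case order $1/N$. Iterating longer can be harmful: with a fixed step size and $m$ iterations per instant, the worst-case loss over the general class, with unrestricted state dimension, is of order $\min\{1,m/N\}$. For a single battery with one wrong entry at the end of each forecast, exact optimization can lose order $N^{-1/2}$.**

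***Index Terms*—Distributed Optimization, Model Predictive Control, Smart Grid, Warm-Start**

## I. Introduction

In distributed model predictive control (MPC), every iteration of the optimizer costs a round of communication. It is therefore common to perform a few iterations, apply the first input, and reuse the rest of the plan as a warm-start. The theory of such schemes mainly concerns stability. It either treats the cost as a Lyapunov function [2], [3], or regards the incomplete optimization as a small perturbation of exact MPC [4], [5], [6].

Braun, Grüne, Kellett, Weller and Worthmann [1] proposed a hierarchical algorithm that coordinates residential batteries in order to flatten aggregate demand. They proved that, at a fixed sampling instant, its cost converges to that of centralized MPC (CMPC). They set the closed loop aside, but made three observations about it. Equally good solutions can lead to different future costs [1, Example IV.10]. The number of iterations needed for a given accuracy grows with the network [1, Fig. 5]. Nevertheless, three warm-started iterations per instant nearly reproduce the performance of CMPC, although the individual problems are far from solved [1, Table II].

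This raises the question of how much communication good closed-loop performance requires. Closeness to CMPC does not settle it. Performance guarantees for exact MPC with general costs rest on dissipativity or turnpike properties [7], [8], and exact MPC can be suboptimal even for long horizons [9], [11].

In this paper we compare directly with the optimum computed with knowledge of the entire future. We consider convex, bounded, uniformly controllable subsystems with an exact model and a smooth convex cost, and prove the following.

1. With exact forecasts, one warm-started projected gradient step per instant loses $O(1/N)$ in average cost, uniformly in the size of the network. The same controller adapts to the unknown length over which the forecasts are reliable (Theorem IV.4 and Corollary IV.5).
2. For the batteries of [1], no controller has a better worst-case order, whatever its communication and computation. For long horizons and loads large relative to battery power, the bounds agree up to an absolute constant (Corollary IV.6 and Theorem V.1).
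3. Exact MPC does not share these guarantees. At a fixed step size, the worst-case loss over the general class grows linearly with the number of iterations until it is of order one (Theorems V.2 and V.3).

The paper proceeds as follows. Section II describes the systems and Section III the performance measure. Section IV contains the algorithm, its analysis, and a comparison with earlier work. Section V gives the lower bounds, and Section VI concludes.

## II. The Residential Energy System and a General Model

In [1], each of $\mathcal I$ residential energy systems has a battery with

$$x_i(t+1)=x_i(t)+Tu_i(t),\qquad 0\le x_i(t)\le C_i,\qquad \underline u_i\le u_i(t)\le\overline u_i. \tag{1}$$

Let $w(t)$ be the average of load minus generation, and let $v(t)=\frac1{\mathcal I}\sum_i u_i(t)$. The average demand is $\Pi(t)=w(t)+v(t)$. Over $\mathcal N$ samples, performance is measured by

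$$\mathrm{RMS}^2=\frac1{\mathcal N}\sum_{t=0}^{\mathcal N-1}(\Pi(t)-\Upsilon)^2,$$

where $\Upsilon$ is the mean of $w$ over these samples.

We work with a larger class. Subsystem $i$ has nonempty compact convex state sets $X_i(t)$ in a Euclidean space. Its trajectory is *admissible* if

$$(x_i(t),u_i(t),x_i(t+1))\in\Gamma_i(t)\subset X_i(t)\times\mathbb R^p\times X_i(t+1)$$

at each stage $t$, where $\Gamma_i(t)$ is compact and convex. We write $y_i(t)=(u_i(t),x_i(t+1))$. The stage cost is $f_t(v(t))$, where $v(t)$ is again the average action. Throughout, the following hold for all $i$ and $t$, with constants $D\ge\rho>0$, $\tau\in\mathbb N$, $G>0$ and $L\ge0$.

- **(A1)** Any two admissible values of $y_i(t)$ are at distance at most $D$.
- **(A2)** Every state in $X_i(t)$ can be steered admissibly to every state in $X_i(t+\tau)$.
- **(A3)** The set $X_i(t)-X_i(t)$ contains all vectors of norm at most $\rho$ in its linear span.
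- **(A4)** The function $f_t$ is convex with $L$-Lipschitz gradient, and $\|\nabla f_t\|\le G$ at all admissible values of $v(t)$.

We put $\kappa=\tau D/\rho\ge\tau$. Nothing else is assumed about the dependence on time. Continuous, uniformly bounded convex local costs, smooth or not, can be included by adding an epigraph variable to $u_i$.

For batteries we assume that, for some $W\ge P>0$,

$$\max\{\overline u_i,-\underline u_i\}\le P,\qquad C_i\le\tau T\min\{\overline u_i,-\underline u_i\},\qquad |w(t)|\le W. \tag{2}$$

We rescale $x_i$ by $P/C_i$ and set $f_t(v)=(w(t)+v-\Upsilon)^2$ for any constant $|\Upsilon|\le W$. Then (A1)–(A4) hold with

$$D=\sqrt5\,P,\qquad \rho=P,\qquad G=6W,\qquad L=2. \tag{3}$$

## III. Model Predictive Control and Its Performance

At time $k$ the controller knows the states and the constraints. It also has forecasts $f_{t|k}$ of $f_t$ for $k\le t<k+N$. These are differentiable and obey the gradient bound $G$. For batteries they come from load forecasts bounded by $W$. Their errors are measured by

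$$e(t|k)=\sup_v\|\nabla f_{t|k}(v)-\nabla f_t(v)\|,\qquad \sigma_j^2=\limsup_{\mathcal N\to\infty}\frac1{\mathcal N}\sum_{k<\mathcal N}e(k+j|k)^2,$$

where $v$ ranges over the admissible values of $v(t)$.

CMPC minimizes $\sum_{t=k}^{k+N-1}f_{t|k}(v(t))$ and applies the first stage of a minimizer. For batteries, as in [1], it replaces the unknown $\Upsilon$ by the mean $\bar\zeta(k)$ of the current load forecast.

The *regret* of a closed loop $v^{\rm cl}$ on an interval is

$$\mathrm{Reg}[k_1,k_2)=\sum_{t=k_1}^{k_2-1}f_t(v^{\rm cl}(t))-\min\sum_{t=k_1}^{k_2-1}f_t(v(t)).$$

The minimum is over all admissible trajectories, with free initial states. Regret is subadditive over adjacent intervals and is at most $GD$ per stage. Its long-run average is

$$\bar r=\limsup_{\mathcal N\to\infty}\frac1{\mathcal N}\mathrm{Reg}[0,\mathcal N).$$

For batteries, $\bar r$ does not depend on $\Upsilon$, because the partial sums of $v$ are bounded.

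## IV. Predictive Control with a Single Iteration

### A. The Algorithm

We allow $m$ rounds per instant in order to study their effect. The case of main interest is $m=1$.

---

**Algorithm 1** Warm-started hierarchical MPC

**Input:** horizon $N$, step size $\eta>0$, number of rounds $m$, and an admissible initial plan $\hat y_i$ for each subsystem.

At time $k$, perform Phases 1 and 2 in turn $m$ times, and then Phase 3.

**Phase 1 (central entity).** Receive the average planned action $\hat v$. Broadcast $\lambda(t)=\nabla f_{t|k}(\hat v(t))$ for $k\le t<k+N$.

**Phase 2 (subsystem $i$).** Replace $\hat y_i$ by the admissible trajectory from $x_i(k)$ that minimizes

$$\sum_{t=k}^{k+N-1}\Big(\langle\lambda(t),u_i(t)\rangle+\frac1{2\eta}\|y_i(t)-\hat y_i(t)\|^2\Big)+F_{i,k}(x_i(k+N)). \tag{4}$$

**Phase 3 (subsystem $i$).** Apply and remove the first stage of the plan. Append any admissible last stage.

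---

The terminal costs $F_{i,k}$ are arbitrary real-valued convex functions and may be zero. Every plan is admissible, and Phase 3 is possible by (A2). As in [1], the central entity needs no model of the subsystems.

**Remark IV.1.** For batteries, the central entity broadcasts $2(\hat\Pi(t)-\bar\zeta(k))$, where $\hat\Pi$ is the predicted demand. This differs from $2(\hat\Pi(t)-\Upsilon)$ by a constant along the horizon. By (1), the difference amounts to a linear terminal cost in (4). Hence this controller is an instance of Algorithm 1 for every $\Upsilon$ simultaneously. It differs from [1] in two respects: a fixed step size inside the local problem replaces the line search, and changes of the planned state are penalized along with changes of the planned power.

### B. Closed-Loop Performance of Algorithm 1

A round may raise the cost of the near future in exchange for a gain at the end of the horizon. The analysis bounds this transfer. We first show that two trajectories can be joined cheaply wherever their states are close.

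**Lemma IV.2.** *Let $a$ and $a'$ be admissible trajectories of one subsystem on an interval containing the stages $s-\tau,\dots,s+\tau-1$. Put*

$$\varepsilon=\min\{1,\ \|x^a(s)-x^{a'}(s)\|/\rho\}.$$

*There is an admissible trajectory $\tilde y$ that follows $a$ until time $s-\tau$, follows $a'$ from time $s+\tau$, and satisfies*

$$\|\tilde y(t)-a(t)\|\le\varepsilon D\quad(t<s),\qquad \|\tilde y(t)-a'(t)\|\le\varepsilon D\quad(t\ge s).$$

*Proof:* Let $\delta=\|x^a(s)-x^{a'}(s)\|$. If $\delta=0$, concatenate the trajectories. Otherwise (A3) provides $\xi,\xi'\in X(s)$ with $\xi'-\xi=\frac\rho\delta(x^a(s)-x^{a'}(s))$. For $\beta=\delta/(\rho+\delta)\le\varepsilon$ we have

$$(1-\beta)x^a(s)+\beta\xi=(1-\beta)x^{a'}(s)+\beta\xi'.$$

By (A2), there are trajectories $q$ from $x^a(s-\tau)$ to $\xi$ and $q'$ from $\xi'$ to $x^{a'}(s+\tau)$. Use $(1-\beta)a+\beta q$ on the $\tau$ stages before $s$, and $(1-\beta)a'+\beta q'$ on the next $\tau$ stages. The pieces meet at time $s$ and are admissible by convexity. The bounds follow from (A1). ■

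Fix a time $k_0$ and an integer $M$ with $4\tau\le M\le N/3$. Since the initial plan is arbitrary, we may shift time so that $k_0=0$. We follow the algorithm at the times $0\le k<2M$.

The *schedule* consists of the stages already applied together with the current plan, restricted to the fixed window $0\le t<3M$. It is an admissible trajectory, and Phase 3 does not change it.

We weight the window with a cutoff. Let $n=M-2\tau\ge M/2$ and, for $j=1,\dots,n$,

$$s_j=3M-\tau-j,\qquad B_j=\{s_j-\tau,\dots,s_j+\tau-1\},\qquad \omega_j=\frac{2j-1}{n^2}.$$

Define $\phi(t)=\sum_{j:\,s_j>t}\omega_j$. Then $\phi(t)=1$ for $t<2M$, every $B_j$ lies in $[2M,3M)$, and $\phi(s_j-1)=j^2/n^2$. If $j>2\tau$ and $t\in B_j$, then $\phi(t)\ge(j-\tau)^2/n^2\ge j^2/(4n^2)$. Consequently,

$$\omega_j\le\frac2n\sqrt{\phi(s_j-1)}\ \text{ for all }j,\qquad \omega_j\le\frac4n\sqrt{\phi(t)}\ \text{ for }j>2\tau,\ t\in B_j. \tag{5}$$

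Write $\langle a,b\rangle_\phi=\sum_t\phi(t)\langle a(t),b(t)\rangle$, with seminorm $\|\cdot\|_\phi$. Neither $M$ nor $\phi$ is used by the algorithm.

**Lemma IV.3.** *Suppose that a round at time $k<2M$ changes the schedule of one subsystem from $y$ to $y^+=y+d$. Let $b$ be an admissible trajectory on the window that agrees with the closed loop until time $k$. Then*

$$\langle\lambda,u^+-u^b\rangle_\phi+\frac{\|d\|_\phi^2}{4\eta}\le\frac{\|y-b\|_\phi^2-\|y^+-b\|_\phi^2}{2\eta}+E_1, \tag{6}$$

$$\langle\lambda,u^+-u\rangle_\phi+\frac{\|d\|_\phi^2}{2\eta}\le E_2, \tag{7}$$

*where*

$$E_1=2\tau GD+\frac{68\tau^2D^2}{\eta n},\qquad E_2=\frac{32\eta\kappa^2G^2}{n}+\frac{1480\kappa\tau^2D^2}{\eta n^2}.$$

*Proof:* The stages $t<k$ contribute nothing, since $y$, $y^+$ and $b$ agree there. Let $g(t)=(\lambda(t),0)+d(t)/\eta$ be the gradient of the sum in (4) at the new plan.

Join $b$ to $y^+$ at $s_j$ by Lemma IV.2, with $\varepsilon_j=\min\{1,\|x^b(s_j)-x^+(s_j)\|/\rho\}$, and continue with the new plan to the end of the horizon. The result is feasible in (4) and has the same final state as the minimizer. First-order optimality in this direction gives

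$$\sum_{t<s_j}\langle g(t),y^+(t)-b(t)\rangle\le\varepsilon_jD\sum_{t\in B_j}\Big(G+\frac{\|d(t)\|}\eta\Big).$$

Multiply by $\omega_j$ and sum over $j$. The left side becomes $\langle g,y^+-b\rangle_\phi$.

Consider the terms on the right that contain $d$. The indices $j\le2\tau$ have total weight $4\tau^2/n^2$, so they contribute at most $8\tau^3D^2/(\eta n^2)$. For $j>2\tau$ and $t\in B_j$, (5) and Young's inequality give

$$\omega_j\varepsilon_jD\|d(t)\|\le\frac{\phi(t)\|d(t)\|^2}{8\tau}+\frac{32\tau D^2\varepsilon_j^2}{n^2}.$$

Each $B_j$ has $2\tau$ elements, and each $t$ lies in at most $2\tau$ of these sets. Therefore

$$\langle g,y^+-b\rangle_\phi\le\frac{\|d\|_\phi^2}{4\eta}+2\tau GD\sum_j\omega_j\varepsilon_j+\frac{\tau^2D^2}{\eta n^2}\Big(8\tau+64\sum_j\varepsilon_j^2\Big). \tag{8}$$

Inequality (6) follows from $\varepsilon_j\le1$, $8\tau\le4n$, and the identity

$$2\langle d,y^+-b\rangle_\phi=\|d\|_\phi^2+\|y^+-b\|_\phi^2-\|y-b\|_\phi^2.$$

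For (7), take $b=y$ and put $h_j=\sqrt{\phi(s_j-1)}\,\|d(s_j-1)\|$, so that $\sum_jh_j^2\le\|d\|_\phi^2$. The vector $d(s_j-1)$ contains the change of the state at time $s_j$. Hence $\varepsilon_j\le\|d(s_j-1)\|/\rho$, and (5) yields

$$2\tau GD\,\omega_j\varepsilon_j\le\frac{4\kappa G}{n}h_j\le\frac{h_j^2}{8\eta}+\frac{32\eta\kappa^2G^2}{n^2}.$$

For $j\ge23\kappa$ we also have

$$\frac{64\tau^2D^2\varepsilon_j^2}{\eta n^2}\le\frac{64\kappa^2h_j^2}{\eta j^2}\le\frac{h_j^2}{8\eta}.$$

For the at most $23\kappa$ other indices use $\varepsilon_j\le1$. Since $8\tau+64\cdot23\kappa\le1480\kappa$, the right side of (8) is at most $\|d\|_\phi^2/(2\eta)+E_2$. The left side equals $\langle\lambda,u^+-u\rangle_\phi+\|d\|_\phi^2/\eta$. ■

The quantity $E_2$ is of order $1/M$, so it can be summed over $2M$ sampling instants at bounded total cost. This leads to the main result: with exact forecasts, the regret on a block is bounded independently of its length, up to a third of the horizon.

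**Theorem IV.4.** *Assume (A1)–(A4) and $\eta L\le1/2$. For every $k_0\ge0$ and every integer $M$ with $4\tau\le M\le N/3$, the closed loop of Algorithm 1 satisfies*

$$\mathrm{Reg}[k_0+M,k_0+2M)\le R(M)+2m\eta\sum_{k=k_0}^{k_0+2M-1}\ \sum_{t=k}^{k_0+3M-1}e(t|k)^2, \tag{9}$$

*where*

$$R(M)=4\tau GD+\frac{9D^2}{4m\eta}+128\,m\eta\kappa^2G^2+\frac{12000\,m\kappa\tau^2D^2}{\eta M}.$$

*Proof:* Let $k_0=0$. For a schedule $y$ of the whole network, let $\|y\|_\phi^2$ be the average of $\|y_i\|_\phi^2$ over $i$, and put

$$\Phi(y)=\sum_t\phi(t)f_t(v(t)),\qquad \mathcal E_k=\sum_{t=k}^{3M-1}e(t|k)^2,\qquad \mathcal E=\sum_{k<2M}\mathcal E_k.$$

Consider a round at time $k$ and a network trajectory $b$ whose components are as in Lemma IV.3. Jensen's inequality gives $\|v^+-v\|_\phi\le\|d\|_\phi$. Convexity and smoothness of $f_t$, with $L/2\le1/(4\eta)$, then give

$$\Phi(y^+)-\Phi(b)\le\langle\lambda,v^+-v^b\rangle_\phi+\frac{\|d\|_\phi^2}{4\eta}+\sqrt{\mathcal E_k}\,\|v^+-v^b\|_\phi.$$

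Insert the average of (6) over the subsystems to obtain

$$\Phi(y^+)-\Phi(b)\le\frac{\|y-b\|_\phi^2-\|y^+-b\|_\phi^2}{2\eta}+E_1+D\sqrt{3M\mathcal E_k}. \tag{10}$$

Taking $b=y$ and using (7) instead, we obtain

$$\Phi(y^+)-\Phi(y)\le E_2-\frac{\|d\|_\phi^2}{4\eta}+\sqrt{\mathcal E_k}\,\|d\|_\phi\le E_2+\eta\mathcal E_k. \tag{11}$$

Let $y^0,\dots,y^{2mM}$ be the successive schedules. The last one, denoted $\bar y$, coincides with the closed loop on $[0,2M)$. Let $y^\sharp$ attain the minimum in $\mathrm{Reg}[M,2M)$.

Define $b$ to equal $\bar y$ outside $[M,2M)$. Inside this block, use (A2) to steer to $y^\sharp$ during the first $\tau$ stages, follow it, and steer back during the last $\tau$ stages. Since $\phi=1$ on the block,

$$\mathrm{Reg}[M,2M)\le\Phi(\bar y)-\Phi(b)+2\tau GD. \tag{12}$$

The trajectory $b$ agrees with the closed loop until time $M$. Thus (10) holds with this same $b$ in each of the first $mM$ rounds. Average over these rounds, using $\|y^0-b\|_\phi^2\le3MD^2$ and the Cauchy–Schwarz inequality. For some $\ell\le mM$ we obtain

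$$\Phi(y^\ell)-\Phi(b)\le\frac{3D^2}{2m\eta}+E_1+D\sqrt{3\mathcal E}\le\frac{9D^2}{4m\eta}+E_1+m\eta\mathcal E.$$

Summing (11) over the remaining rounds gives

$$\Phi(\bar y)-\Phi(y^\ell)\le2mME_2+m\eta\mathcal E.$$

Insert both estimates in (12). Using $n\ge M/2$ and $m\kappa\ge1$ gives (9). ■

**Corollary IV.5.** *Assume (A1)–(A4), $\eta L\le1/2$ and $N\ge2$. There is a constant $c$, depending only on $D,\rho,\tau,G,\eta$, such that the following hold.*

*(i) For every integer $M$ with $4\tau\le M\le N/3$,*

$$\bar r\le\frac{R(M)}M+4m\eta\sum_{j<3M}\sigma_j^2.$$

*(ii) If $1\le H\le N$ and $\sigma_j\le\sigma$ for all $j<H$, then $\bar r\le c\,m\,(1/H+\sigma)$.*

*(iii) With exact forecasts, $\mathrm{Reg}[0,\mathcal N)\le c\,m\,(\mathcal N/N+\log N)$ for every $\mathcal N$ and every initial plan.*

*Proof:* (i) Sum (9) over $k_0=0,M,2M,\dots$. The blocks inside $[0,\mathcal N)$ cover all but at most $2M$ stages. Each error $e(t|k)$ is counted at most twice, and only if $t-k<3M$.

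(ii) Take $M=\lfloor\min\{H/3,1/\sigma\}\rfloor$. If $M\ge4\tau$, apply (i), noting that $R(M)/m$ is bounded and $M\sigma^2\le\sigma$. Otherwise $3/H+\sigma>1/(4\tau)$, and $\bar r\le GD$ suffices.

(iii) For $N<12\tau$, use the bound $GD$ per stage. Otherwise start with $K=\mathcal N$. While $K\ge8\tau$, remove from $[0,K)$ its last $M=\min\{\lfloor N/3\rfloor,\lfloor K/2\rfloor\}$ stages. By (9) with $k_0=K-2M$, this block has regret at most $R(4\tau)$. At most $\mathcal N/\lfloor N/3\rfloor$ blocks have full length. The others occur only when $K<N$ and replace $K$ by $\lceil K/2\rceil$, so there are $O(\log N)$ of them. Fewer than $8\tau$ stages remain. ■

**Corollary IV.6.** *Consider any number of batteries satisfying (2), controlled as in Remark IV.1 with $m=1$ and $\eta=P/(4\tau W)$. If the first $H\ge12\tau^3$ entries of every forecast are exact, then*

$$\bar r\le c_0\,\frac{\tau WP}{H}$$

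*with an absolute constant $c_0$. If $N\ge2$ and all entries are exact, then for every $\mathcal N$*

$$\frac1{\mathcal N}\sum_{t<\mathcal N}\big(\Pi(t)-\Pi^\sharp(t)\big)^2\le\mathrm{RMS}^2-(\mathrm{RMS}^\sharp)^2\le c\Big(\frac1N+\frac{\log N}{\mathcal N}\Big).$$

*Here $\sharp$ denotes the clairvoyant optimum from the same initial states, and $c$ depends only on $\tau,W,P$.*

*Proof:* By (3), we have $\eta L\le1/2$, $\kappa=\sqrt5\tau$, $D^2/\eta=20\tau WP$ and $\eta\kappa^2G^2=45\tau WP$. For $M=\lfloor H/3\rfloor$ we also have $\kappa\tau^2\le M$, so Corollary IV.5(i) gives the first claim.

The profile $\Pi^\sharp$ is the projection of the constant profile $\Upsilon$ onto a convex set containing $\Pi$. This gives the left inequality of the second claim. The right one follows from Corollary IV.5(iii). ■

The same reasoning gives a weaker bound for the original algorithm of [1] with a constant step size. This includes the choice $\theta=1/\mathcal I$ considered there.

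**Proposition IV.7.** *Assume (2), exact forecasts and $N\ge12\tau$. Run [1, Algorithm 1] with warm-start, one local solution and update per instant, and a constant step size $0<\theta\le1/\mathcal I$. Then, with an absolute constant $c_0$,*

$$\bar r\le c_0\,\tau WP\Big(\theta+\frac1{\theta N}\Big).$$

*Proof:* Up to scaling and constants, the local problem [1, (12)] minimizes $\sum_t(\lambda(t)d(t)+d(t)^2/\mathcal I)$ over admissible $u+d$. The update is $u^+=u+\theta d$.

Take $M=\lfloor N/3\rfloor$, and let $\phi$ now be the indicator of $[0,2M)$. Compare the local minimizer with a trajectory that follows $b$ until time $2M$ and then joins the minimizer in $\tau$ steps. Their final states agree, so we may take $\lambda=\nabla f_t(v(t))$. Optimality gives

$$\big\langle\lambda+2d/\mathcal I,\ u+d-u^b\big\rangle_\phi\le2\tau P(G+4P)\le E:=20\tau WP.$$

Average over the batteries and use

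$$\langle d,u+d-u^b\rangle_\phi\ge\tfrac12\|d\|_\phi^2+\tfrac1{2\theta}\big(\|u^+-u^b\|_\phi^2-\|u-u^b\|_\phi^2\big),$$

$$\Phi(u^+)-\Phi(u)\le\langle\lambda,v^+-v\rangle_\phi+\theta^2\|d\|_\phi^2.$$

Together with convexity and $\theta\le1/\mathcal I$, these yield

$$\Phi(u)-\Phi(b)+\frac{\Phi(u^+)-\Phi(u)}\theta+\frac{\|u^+-u^b\|_\phi^2-\|u-u^b\|_\phi^2}{\mathcal I\theta}\le E.$$

Choosing $b$ as the old schedule shows that $\Phi$ increases by at most $\theta E$ per round. For $b$ as in (12), averaging over the first $M$ rounds gives a schedule with $\Phi(u)-\Phi(b)\le E+32WP/\theta$. Hence each block has regret at most $E+32WP/\theta+2M\theta E+2\tau GD$. Sum over the blocks. ■

### C. Comparison to Earlier Work

*a) Suboptimal and economic MPC.* The results [2]–[6] concern stability or the tracking of exact MPC. Theorem V.3 below shows that, on the present class, Theorem IV.4 cannot be inherited from exact MPC. The performance estimates [7]–[10] cover nonconvex systems, which we do not, but they use exact optimization and dissipativity or turnpike assumptions. In [10], decreasing weights are built into the controller. Our weights occur only in the proof, where they are used as in Caccioppoli's inequality for elliptic equations.

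*b) Online optimization with predictions.* For problems with switching costs, Lin, Liu, Wierman and Andrew [11] showed that exact receding horizon control need not benefit from a longer horizon. They obtained the competitive ratio $1+O(1/N)$ by averaging exact solutions on staggered blocks. Thus the order $1/N$ and the possible failure of exact MPC are not new in themselves. Block methods, however, commit to actions on a time scale chosen in advance, which should be matched to the forecast quality [12]. Algorithm 1 never solves the coupled problem, and (9) holds on all the stated scales at once.

The closest algorithms are the receding horizon gradient methods of Li, Qu and Li [13], extended to inexact forecasts in [14] and to unconstrained linear systems in [15]. They also exploit the fact that each decision is updated repeatedly before it is applied. Their exponential rates rely on strong convexity and on the absence of inequality constraints linking successive stages. Neither property holds for battery networks.

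*c) The local problem.* Without the state term and the terminal cost, (4) is the charging update of Gan, Topcu and Low [16]. The projected gradient step and its three-point inequality are standard. The contribution here is the closed-loop analysis, in particular the localized estimate (7), together with the lower bounds that follow.

## V. Worst-Case Studies

### A. No Controller Achieves a Better Order

**Theorem V.1.** *Let $N\ge\tau\ge2$ and $W\ge16P$. Consider any number of identical batteries with $\overline u_i=-\underline u_i=P$ and $C_i=\tau TP$. For every controller that at time $k$ knows the loads only up to time $k+N-1$, there is a load sequence with $|w|\le W$ and*

$$\bar r\ge\frac{\tau WP}{32N}.$$

*For randomized controllers this holds in expectation.*

*Proof:* We may take $T=1$ and $\Upsilon=0$. Put $C=\tau P$. All households have the same load, which consists of independent episodes of length at most $4N$. Each episode has three parts:

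1. $\tau$ stages with $w=0$;
2. $2\lceil N/2\rceil$ stages with $w=-W,W,\dots,-W,W$;
3. $\tau$ stages with $w=\varsigma W/2$, where $\varsigma=\pm1$ is a fair random sign.

Measure costs relative to the reference action $v^0$ that equals $-P\operatorname{sign}w$ in part 2 and zero elsewhere. Let $\xi$ and $\xi'$ be the average charge at the beginning and end of part 2. The controller chooses $\xi$ before it sees $\varsigma$.

Part 1 has nonnegative cost. Part 2 costs at least $2(W-P)\sum_t|v(t)-v^0(t)|\ge W|\xi'-\xi|$. Part 3 costs at least $-W\xi'$ if $\varsigma=1$, and at least $-W(C-\xi')$ otherwise. The episode therefore costs at least $-W\xi$ or $-W(C-\xi)$, respectively. Its expected cost is at least $-WC/2$.

A clairvoyant controller chooses $\xi=C-P$ if $\varsigma=1$, and $\xi=0$ otherwise. It follows $v^0$ in part 2, and then empties or fills the batteries, respectively. Its expected cost is at most $-W(C-P/2)+2\tau P^2$. The expected difference per episode is thus at least

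$$W(C-P)/2-2\tau P^2\ge\tau WP/8.$$

Average regret is bounded, so the reverse Fatou lemma gives $\mathbb E\,\bar r\ge\tau WP/(32N)$. Some realization of the loads satisfies the same bound. ■

### B. Exact Optimization Can Be Worse for a Single Battery

In the next example the forecast is exact except for its last entry, which repeats the preceding one.

**Theorem V.2.** *Consider one battery with $T=1$, $C=2$ and $|u|\le1$. Let $N\ge18$ be even and*

$$w(t)=(-1)^t\Big(2+\frac{t\bmod 2N}N\Big).$$

*At time $k$, let the forecast be $\hat w(t)=w(t)$ for $t\le k+N-2$ and $\hat w(k+N-1)=w(k+N-2)$. Then CMPC has $\bar r\ge1/(2\sqrt N)$. With the linear cost $w(t)u(t)$ in place of the quadratic one, it has $\bar r\ge1/4$. In both cases, Algorithm 1 with $m=1$ and fixed $\eta\le1/4$ has $\bar r=O(1/N)$.*

*Proof:* The last claim is Corollary IV.5(ii) with $H=N-1$.

For the first claim take $\Upsilon=0$. The action $u^0(t)=-(-1)^t$ is admissible from $x(0)=1$ and minimizes every stage cost. Any other action costs at least $2|u(t)-u^0(t)|$ more.

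Let $k$ be even with $k\bmod 2N<N$, and put $\delta=N^{-1/2}$. We show that CMPC deviates from $u^0$ by at least $\delta$ at time $k$ or $k+1$.

Suppose first that $x(k)\le3/2$, and that an optimal plan has $u(k)<-1+\delta$. Call a stage *high* if $\hat w(t)>0$. These are the even stages and the last one. Let $s$ be the first time at which the planned charge equals $2$, or $s=k+N$ if there is none.

If $t$ is high, $k<t<s$ and $u(t)>-1$, then it is feasible to increase $u(k)$ and decrease $u(t)$ by the same small amount. Optimality therefore implies

$$w(k)+u(k)\ge\hat w(t)+u(t),$$

whatever the value of $\bar\zeta(k)$. Hence $u(t)+1\le(\delta-\hat w(t)+w(k))_+$ at every high stage $t<s$. This bound is zero for the last stage of the horizon. The sum of $u(t)+1$ over the high stages before $s$ is thus at most

$$\sum_{j\ge0}(\delta-2j/N)_+\le\delta+N\delta^2/4<1/2.$$

At the other stages $u(t)\le1$. It follows that $x(s)<x(k)+1/2\le2$, so $s=k+N$. The horizon has two more high stages than other stages. Thus $x(k+N)<x(k)-2+1/2\le0$, a contradiction.

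If instead $x(k)>3/2$, then $2-x(k+1)<3/2$. The same argument applies at time $k+1$ after the reflection $(w,u,x)\mapsto(-w,-u,2-x)$.

Each period of length $2N$ contains $N/2$ such pairs of times, so $\bar r\ge\delta/2$.

For the linear cost, the exchange forces $u(t)=-1$ at every high stage with $k<t<s$. The argument then works with $\delta=1/2$. ■

### C. The Worst-Case Loss Grows with the Number of Iterations

In the general class, no forecast error is needed. Our example is a delay line, in the spirit of the negative result in [11]. It is not a battery network.

**Theorem V.3.** *For every $N\ge3$ there is a time-invariant system with $\mathcal I=1$, state dimension $N$ and a linear cost that satisfies (A1)–(A4) with $(D,\rho,\tau,G,L)=(6,1,1,14,0)$ and has the following property. With exact forecasts, no terminal cost and the initialization and extension rule given below, Algorithm 1 satisfies*

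$$\bar r\ge\min\Big\{1,\frac{m\eta}{N+2}\Big\}$$

*for all $m$ and $\eta$, and CMPC satisfies $\bar r\ge1$. Hence, for these constants, exact forecasts and fixed $\eta$, the worst-case value of $\bar r$ for Algorithm 1 is $\Theta(\min\{1,m/N\})$.*

*Proof:* Subscripts now denote coordinates. Let $X=\{x\in[0,1]^N:\|x\|\le2\}$ and

$$\Delta(x,x')=\big((x_2'-x_1)_+,\ x_3'-x_2,\ \dots,\ x_N'-x_{N-1}\big).$$

A triple $(x,u,x')$ with $x,x'\in X$ is admissible if

$$u=(x_1',x_{N-1},x_N,u_4),\qquad \|\Delta(x,x')\|\le u_4\le4.$$

The cost is $f(u)=u_1-2u_2+3u_3+13u_4$.

These constraints are convex. Since $\|\Delta\|\le4$ on $X\times X$, we have $\tau=1$. Splitting a vector into its positive and negative parts gives (A3) with $\rho=1$. The values of $D$, $G$ and $L$ are immediate. Start from the zero state and the zero plan, and append stages with $x'=(0,x_1,\dots,x_{N-1})$ and $u_4=0$.

Call the entries $x_j(q+j)$, $j=1,\dots,N$, *order $q$*. When $u_4=0$, an order is placed at unit cost, can be reduced at the next stage, and is constant afterwards. It later earns $2$ per unit and, one stage after that, costs $3$ per unit. At time $k$, the horizon contains the reward of order $k$ but not its penalty.

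Put $\delta=\min\{1,m\eta/(N+2)\}$. We show by induction that at the start of each time $k\ge1$, order $k-1$ equals $\delta$ in the state and the plan, and all other orders vanish there. At time $0$ all orders vanish.

*Plans with $u_4=0$.* Without the constraint $\|x\|\le2$, problem (4) separates over the orders. Let $a$ be the amount placed in order $k$ and $b$ the amount retained, both with previous value $\hat a$. They minimize

$$a-2b+\frac1{2\eta}\big(2(a-\hat a)^2+N(b-\hat a)^2\big),\qquad 0\le b\le a\le1.$$

The solution is $a=b=\min\{1,\hat a+\eta/(N+2)\}$.

The retained amount $b'\in[0,x_1(k)]$ of order $k-1$ minimizes $b'+\frac{N+1}{2\eta}(b'-\hat b')^2$. Thus $b'=(\hat b'-\eta/(N+1))_+$. All other orders remain zero, so the constraint $\|x\|\le2$ holds. Denote this restricted solution by $y^+$.

*Optimality among all plans.* Let $\Lambda$ be the linear functional given by the gradient of (4) at $y^+$. Take any admissible plan $y$, and put $S=\sum_tu_4(t)$. Form a restricted plan $\tilde y$ with

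$$a=x_1(k+1),\qquad b=\min\{a,x_2(k+2)\},\qquad b'=\min\{x_1(k),x_2(k+1)\},$$

and with all other orders zero. This changes each entry of orders $k$ and $k-1$ by at most $S$.

The absolute values of the coefficients of $\Lambda$ on these two orders sum to at most $3+1$ and $5+1$, respectively. In each sum, the first term comes from the cost and the second from the quadratic penalty.

On the other orders the quadratic penalty has zero gradient. They contribute at least $-2S$ to $\Lambda(y)$, because each of their rewards within the horizon is followed by a penalty within the horizon, and

$$-2x_{N-1}(t)+3x_N(t+1)\ge-2u_4(t).$$

Hence

$$\Lambda(y)\ge\Lambda(\tilde y)+(13-4-6-2)S\ge\Lambda(y^+)+S,$$

and $y^+$ solves (4).

*The closed loop.* After $m$ rounds, order $k$ equals $\delta$ and order $k-1$ has been cancelled. This completes the induction. The closed loop pays $\delta$ at every stage, whereas the zero trajectory costs nothing.

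For CMPC, the same comparison without the quadratic penalty shows that every minimizer has $S=0$, $a=b=1$ and $b'=0$. It pays $1$ at every stage. The matching upper bound follows from Corollary IV.5(ii) and $\bar r\le GD$. ■

## VI. Conclusion

For convex, bounded, uniformly controllable networks with a smooth cost, one warm-started iteration per sampling instant attains the best possible worst-case order of average performance. The bound does not depend on the number of subsystems, and it adapts to the length over which forecasts are reliable. Exact optimization has no such guarantee on this class, because the end of the horizon can repeatedly overturn the plan for the present.

The results have limits. The numerical constants have not been optimized and are too large to be informative for a one-day horizon. The model of the subsystems is assumed exact, and coupling is through the cost only. The estimates concern additive costs such as $\mathrm{RMS}^2$, not the peak-to-peak metric. Finally, we have not determined the closed-loop performance of the variable step size rule of [1].
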